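# The censoring rate of current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a lifetime and $X$ a $d$-dimensional covariate. Suppose that $Y$ is seen only through its status $\delta=\mathbf 1_{\{Y\le T\}}$ at a time $T$ independent of $Y$ given $X$. On the basis of simulations, Plancade (2013) proposed the $L^1$-distance between the conditional laws of $Y$ and $T$ as a substitute for the censoring rate. We determine how the minimax risk depends on this distance. If it is at most $\rho$, and the conditional distribution function of $Y$ is $\beta$-Hölder in the covariate, the minimax Cramér–von Mises risk has the order
$$n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac\rho n\Big)^{\frac{2\beta}{3\beta+d}}+\rho^{\frac{3\beta+d}{\beta+d}},$$
uniformly in $n$ and $\rho\in[0,2]$.

This order is reached without knowledge of $\beta$ or $\rho$. The observation times are first treated as if they were lifetimes, and the indicators then serve to fit a correction of bounded variation. On anisotropic Besov balls, we obtain the whole transition between the rate of uncensored data and the rate of current status data. Without covariate, the minimax risk is equivalent to $\rho^3/96$ as soon as $n^{2/7}\rho\to\infty$.

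## 1. Introduction

In a current status study, each individual is examined once, at a time $T$, and one records whether an event of interest has already occurred. The time $Y$ of the event is never measured. We observe an i.i.d. sample
$$(X_i,T_i,\delta_i)_{i=1,\dots,n},\qquad \delta_i=\mathbf 1_{\{Y_i\le T_i\}},\tag{1}$$
where the positive variables $Y$ and $T$ are independent given a covariate $X$. The target is the conditional cumulative distribution function (c.d.f.) $F(x,t)=\mathbb P[Y\le t\mid X=x]$. The conditional c.d.f. $G$ of $T$ is unknown.

Without covariate, the nonparametric maximum likelihood estimator converges at the rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). Brunel and Comte (2009) build adaptive least-square estimators, and Efromovich (2021) obtains sharp minimax results for smooth distributions. With a covariate, Plancade (2013) computes the minimax rate on anisotropic Besov balls, and Wu and Zhou (2026) study neural network estimators. All these rates are those of a regression on $(X,T)$. They are slower than the rate for complete or right-censored data, which depends only on the regularity in $x$ (Brunel et al., 2010).

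Under right-censoring, the loss of information is summarized by the proportion of censored observations. Here every observation is censored. Plancade (2013, Section 6.3) suggests using instead
$$\operatorname{dist}=\iint|f_{Y|X}(x,t)-f_{T|X}(x,t)|\,f_X(x)\,dx\,dt,$$
and observes on simulations that the estimation deteriorates as this quantity grows. This raises a question which, to our knowledge, has not been studied: *what is the best achievable risk when $\operatorname{dist}\le\rho$?*

The answer is the sum of the three terms displayed in the abstract. The first is the rate of uncensored data. The second is the current status rate for a sample of size $n/\rho$. The third does not depend on $n$, and comes from regions where events occur but nobody is examined. Only this last term reflects the original heuristic, according to which observation times should fall where $F$ varies. The first two arise because the times $T_i$, usually treated as a mere design, form a contaminated sample of lifetimes. The indicators then only have to reveal the contamination.

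Section 2 fixes the notations and Section 3 defines the estimators. Risk bounds are given in Section 4, and the minimax results in Section 5. Section 6 relates them to earlier work. Section 7 contains the proofs.

## 2. Notations

The covariate takes its values in $\mathcal X=[0,1)^d$. We assume throughout:

**(A₁)** $X$ has a density such that $0<h_0\le f_X\le h_1<\infty$ on $\mathcal X$.

Let $\mu$ be the law of $(X,T)$ and $\nu$ the law of $(X,Y)$, with $L^2$-norms $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$. The loss $\|\widehat F-F\|_\mu^2$ is the usual regression loss. The Cramér–von Mises loss $\|\widehat F-F\|_\nu^2$ does not involve $G$, so it allows different observation schemes to be compared.

Let $V(u)$ be the total variation of a function $u$ on $\mathbb R^+$. We set
$$\varrho(x)=V\big(F(x,\cdot)-G(x,\cdot)\big),\qquad \operatorname{dist}=\mathbb E[\varrho(X)]\in[0,2].$$
This agrees with the definition above when densities exist. It is the total variation norm of $\nu-\mu$, so that
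$$\int g\,d\nu\le\int g\,d\mu+\frac{\operatorname{dist}}2\,\|g\|_\infty\qquad\text{for every bounded } g\ge0.\tag{2}$$

Let $n\ge8$. We split the sample into four disjoint parts $I_1,\dots,I_4$ of size $N=\lfloor n/4\rfloor$, and write
$$\gamma_k(s)=\frac1N\sum_{i\in I_k}\big(\delta_i-s(X_i,T_i)\big)^2,\qquad \|s\|_{I_k}^2=\frac1N\sum_{i\in I_k}s^2(X_i,T_i).$$

A polynomial degree $r\ge0$ is fixed. Positive constants $c,C$ may depend on $(d,r,h_0,h_1)$ and on the regularity parameters. They never depend on $n$ or $\rho$. For a regularity $\beta$, we write
$$a=d/\beta .$$
The value $d=0$ stands for the absence of covariate. In that case $h_0=h_1=1$, $a=0$, and the index $m$ below takes only the value $0$.

## 3. Model selection estimator

### 3.1. Pilot estimators

Let $K=(r+1)^d$. Let $p=(p_1,\dots,p_K)^\top$, with $p_1=1$, be the orthonormal tensor Legendre polynomials on $\mathcal X$ of degree at most $r$ in each variable. The Euclidean norm of $p$ satisfies $|p|\le K$.

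For $m\ge0$, divide $\mathcal X$ into $D_m=2^{md}$ dyadic cubes $Q$, and let $Q(x)$ be the cube containing $x$. Let $p_Q$ be $p$ transported to $Q$ by the affine change of variable, and zero outside $Q$. Let $\mathcal S_m$ be the space of functions
$$s(x,t)=\sum_{Q,k}p_{Q,k}(x)\,s_{Q,k}(t)$$
with bounded right-continuous coefficients, and set
$$V_m(s)=\frac1{D_m}\sum_{Q,k}V(s_{Q,k}).$$
The projection $\Pi_mF\in\mathcal S_m$ has coefficients $D_m\int_Qp_{Q,k}(x)F(x,t)\,dx$.

Consider the Gram matrices
$$\Psi_Q=\frac{D_m}N\sum_{i\in I_1}p_Q(X_i)p_Q(X_i)^\top .$$
We call $Q$ *regular* if the eigenvalues of $\Psi_Q$ lie in $[h_0/2,2h_1]$. Define
$$w_i(x)=\frac{D_m}N\sum_{Q\text{ regular}}p_Q(x)^\top\Psi_Q^{-1}p_Q(X_i),\qquad \widehat G_m(x,t)=\sum_{i\in I_1}w_i(x)\mathbf 1_{\{T_i\le t\}}.\tag{3}$$
This is the least-square estimator that one would use if the $T_i$ were the lifetimes.

### 3.2. Collection of models

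Let $B=4K^2h_1/h_0$ and $D_{m,j}=2^jD_m$ for $j\ge0$. The first family of models consists of corrections of the pilot:
$$\mathcal F^{(1)}_{m,j}=\Big\{\widehat G_m+s:\ s\in\mathcal S_m,\ \|s\|_\infty\le B,\ V_m(s)\le2^{3j/2}\sqrt{D_m/N}\Big\}.$$

The second family is needed only to exploit smoothness in $t$. Let $\mathcal T_{m,j}\subset\mathcal S_m$ consist of the functions whose coefficients vanish outside $[0,1)$ and are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$. These are tensor product spaces as in Plancade (2013). We set
$$\mathcal F^{(2)}_{m,j}=\{s\in\mathcal T_{m,j}:\ \|s\|_\infty\le2B\}.$$
All the models are convex and uniformly bounded by $2B$.

### 3.3. Least-square estimators and selection

For $\ell\in\{1,2\}$ and $D_{m,j}\le N$, minimize $\gamma_2$ over $\mathcal F^{(\ell)}_{m,j}$ up to $1/n$, and truncate the result to $[0,1]$. This gives $\widehat F^{(\ell)}_{m,j}$. The estimator $\widehat F$ is the member of this finite collection which minimizes
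$$\gamma_3\big(\widehat F^{(\ell)}_{m,j}\big)+D_{m,j}/N .$$

### 3.4. Extrapolation step

The estimator $\widehat F$ may be poor where $\nu$ has mass and $\mu$ has none. A last step addresses this.

For $0<\beta\le r+1$ and $L>0$, let $\Sigma(\beta,L)$ be the set of conditional c.d.f.'s of positive variables which are continuous in $t$ and satisfy
$$\|F-\Pi_mF\|_\infty\le L2^{-m\beta}\qquad\text{for all }m.$$
By Taylor's formula, this condition holds when the functions $F(\cdot,t)$ have $\beta$-Hölder seminorm at most $cL$. No smoothness in $t$ is required. The classes decrease as $\beta$ grows. For $d=0$ they contain every continuous c.d.f.

For two such functions, let
$$\mathcal W(F',F'')=\int_{\mathcal X}\int (F'-F'')^2(x,t)\,F'(x,dt)\,dx .$$
This quantity is symmetric, because $\int(F'-F'')^2\,d(F'-F'')=0$ for continuous c.d.f.'s.

Fix $L$ and let $\kappa=54/h_0$. For $F'\in\Sigma(\beta',L)$, define
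$$\Gamma(F',\beta')=\sup_{F''\in\Sigma(\beta',L)}\Big\{\mathcal W(F',F'')-\kappa\|F'-F''\|_{I_4}^2\Big\}\ \ge0,$$
$$\operatorname{crit}(F',\beta')=\Gamma(F',\beta')+2\kappa\|F'-\widehat F\|_{I_4}^2 .$$
Thus $\Gamma$ measures how far one can move from $F'$ within its class without the move being visible at the observed points. We choose $(\widetilde F,\widetilde\beta)$ to minimize $\operatorname{crit}$ over all such pairs, up to $1/n$.

The union of the classes is separable for the uniform norm. The criterion is Lipschitz in $F'$ and non-increasing in $\beta'$. Hence the suprema and the infimum can be restricted to fixed countable sets, and $\widetilde F$ can be chosen measurable.

## 4. Non-asymptotic upper bounds

### 4.1. Oracle inequality for the regression risk

Let $\mu_m$ be the law of $(X',T)$ where, given $(X,T)$, the variable $X'$ is uniform on $Q(X)$.

**Theorem 4.1.** *Under* (A₁), *whatever $F$ and $G$,*
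$$\mathbb E\|\widehat F-F\|_\mu^2\le C\inf_m\bigg\{\|F-\Pi_mF\|^2_{\mu+\mu_m}+\frac{D_m}n+\Big(\operatorname{dist}\cdot\frac{D_m}n\Big)^{2/3}\bigg\},\tag{4}$$
*and*
$$\mathbb E\|\widehat F-F\|_\mu^2\le C\inf_{m,j}\bigg\{\inf_{s\in\mathcal F^{(2)}_{m,j}}\|F-s\|_\mu^2+\frac{D_{m,j}}n\bigg\}.\tag{5}$$

**Comments.**

1) The first two terms of (4) form the bias-variance sum of uncensored data. The cost of censoring is the last term.

2) Although the pilot estimates $G$, only the bias of $F$ appears. The law of $T$ may be discrete and may depend on $x$ in an arbitrary measurable way.

### 4.2. Upper bound for the Cramér–von Mises risk

**Theorem 4.2.** *Under* (A₁), *if $F\in\Sigma(\beta,L)$ for some $\beta\in(0,r+1]$, then*
$$\mathbb E\|\widetilde F-F\|_\nu^2\le C\Big\{\mathbb E\|\widehat F-F\|_\mu^2+n^{-\frac{2\beta}{2\beta+d}}+\operatorname{dist}^{\frac{3\beta+d}{\beta+d}}\Big\}.$$

Inequality (2) alone would give $\operatorname{dist}$ to the power one. The larger exponent uses both the monotonicity of $F$ and its unknown regularity.

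## 5. Minimax study

### 5.1. Minimax risk as a function of the distance

Let $\mathcal P(\beta,L,\rho)$ be the set of laws of $(X,Y,T)$ such that $Y$ and $T$ are independent given $X$, (A₁) holds, $F\in\Sigma(\beta,L)$ and $\operatorname{dist}\le\rho$. Define
$$R_n^\nu(\rho)=\inf_{F_n}\ \sup_{\mathcal P(\beta,L,\rho)}\mathbb E\|F_n-F\|_\nu^2,$$
where $F_n$ ranges over all estimators based on (1). Define $R_n^\mu(\rho)$ in the same way. The symbol $\asymp$ means that the ratio of the two sides lies between $c$ and $C$.

**Theorem 5.1.** *Let $d\ge0$, $0<\beta\le r+1$ and $L>0$. For all $n\ge8$ and $\rho\in[0,2]$,*
$$R_n^\mu(\rho)\asymp n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac\rho n\Big)^{\frac{2\beta}{3\beta+d}},\tag{6}$$
$$R_n^\nu(\rho)\asymp n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac\rho n\Big)^{\frac{2\beta}{3\beta+d}}+\rho^{\frac{3\beta+d}{\beta+d}}.\tag{7}$$
*These orders are attained by $\widehat F$ and $\widetilde F$ respectively. Neither estimator depends on $\beta$ or $\rho$.*

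**Comments.**

1) For the regression loss, the uncensored rate is reached if and only if $\rho=O(\rho_1)$, where $\rho_1=n^{-1/(2+a)}$. Beyond this threshold, dividing the distance by two has the same effect on the rate as doubling the sample size.

2) The shape of (7) changes at $\beta=d$. If $\beta>d$, the three terms dominate in turn, with transitions at $\rho_1$ and $\rho_2=n^{-2(1+a)/(a^2+4a+7)}$. If $\beta\le d$, the middle term never exceeds both of the others.

3) Without covariate, (7) reads as follows.

| Distance | $\rho\le n^{-1/2}$ | $n^{-1/2}\le\rho\le n^{-2/7}$ | $\rho\ge n^{-2/7}$ |
|---|---|---|---|
| Order of $R_n^\nu(\rho)$ | $1/n$ | $(\rho/n)^{2/3}$ | $\rho^3$ |

By contrast, the cube-root limit theorem for the maximum likelihood estimator (Groeneboom and Wellner, 1992) still applies when $F=G$ is uniform. That estimator does not gain in rate from a small distance.

### 5.2. Anisotropic Besov balls

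We now take $d=1$ and use the setting of Plancade (2013). Let $\|\cdot\|$ be the norm of $L^2([0,1]^2)$. Assume:

**(A₂)** $(X,T)$ takes its values in $[0,1]^2$, with a density between $h_0$ and $h_1$.

Let $\Omega_i(s,h)$ be the $L^2$-modulus of smoothness of order $\lfloor\beta_i\rfloor+1$ in the $i$-th variable. The ball $\mathcal B^{\beta_1,\beta_2}_{2,\infty}(L)$ is defined by
$$\|s\|+\sup_{h>0}\big[h^{-\beta_1}\Omega_1(s,h)+h^{-\beta_2}\Omega_2(s,h)\big]\le L .$$
Let $\bar\beta=2\beta_1\beta_2/(\beta_1+\beta_2)$.

**Theorem 5.2.** *Let $0<\beta_1,\beta_2<r+1$, $L\ge2$, $h_0\le1/2$ and $h_1\ge3/2$. Consider the laws which satisfy* (A₂), *$F\in\mathcal B^{\beta_1,\beta_2}_{2,\infty}(L)$ and $\operatorname{dist}\le\rho$. Over these laws, for all $n\ge8$ and $\rho\in[0,2]$,*
$$\inf_{F_n}\sup\mathbb E\|F_n-F\|^2\asymp n^{-\frac{2\beta_1}{2\beta_1+1}}+\min\bigg\{\Big(\frac\rho n\Big)^{\frac{2\beta_1}{3\beta_1+1}},\ n^{-\frac{\bar\beta}{\bar\beta+1}}\bigg\}.$$
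*This order is attained by $\widehat F$, which does not depend on $(\beta_1,\beta_2,L,\rho)$.*

**Comment.** Plancade (2013) obtains the rate $n^{-\bar\beta/(\bar\beta+1)}$ for $\beta_1,\beta_2>1$, and contrasts it with the right-censoring rate $n^{-2\beta_1/(2\beta_1+1)}$. These are the two ends, $\rho=2$ and $\rho=0$, of Theorem 5.2. For such regularities the first rate is improved exactly when
$$\rho=o\big(n^{-\beta_1(\beta_2-1)/(\beta_1+\beta_2+2\beta_1\beta_2)}\big).$$
Simulation models 1 and 2 of that paper both have $\operatorname{dist}=0$.

### 5.3. Exact constant in the absence of covariate

**Theorem 5.3.** *Let $d=0$. Then $R_n^\nu(\rho)\ge\rho^3/96$ for all $n$ and $\rho\in[0,2]$. If $\rho_n\in(0,2]$ and $n^{2/7}\rho_n\to\infty$, then*
$$R_n^\nu(\rho_n)=\big(1+o(1)\big)\frac{\rho_n^3}{96}.$$

At $\rho=2$ the limit is $1/12$, which is the risk of the constant estimator $1/2$.

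### 5.4. Choice of the distance

**Proposition 5.4.** *In the setting of Theorem 5.1, the following hold.*

(i) *Relation (6) is unchanged if $\operatorname{dist}\le\rho$ is replaced by the stronger condition that $\nu\ll\mu$ and $|d\nu/d\mu-1|\le\rho$.*

(ii) *If it is replaced by the weaker condition $\|F-G\|_\infty\le\rho$, both minimax risks are at least $c\min\{\rho^2,n^{-2/(3+a)}\}$. For $d\ge1$, this remains true if $Y$ and $T$ must also have the same marginal law.*

(iii) *An estimator which ignores the $\delta_i$ has maximal risk at least $c\rho^{(2+a)/(1+a)}$ on $\mathcal P(\beta,L,\rho)$, for both losses.*

By (i), stronger notions of closeness do not improve the regression risk. By (ii), a Kolmogorov distance of order $n^{-1/(3+a)}$ brings no gain over $\rho=2$, whereas an $L^1$-distance of that order improves (6) by a power of $n$. By (iii), for $d\ge1$ the indicators are needed even at $\rho=\rho_1$, where (6) is still the uncensored rate.

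## 6. Discussion

### 6.1. Relation to earlier work

The distance, the least-square contrast and the tensor product models come from Plancade (2013) and Brunel and Comte (2009). Inequality (5) is a variant of their oracle inequalities. Jewell et al. (2006) study the choice of the law of $T$ for the estimation of functionals. When $F=G$, the indicator gives the rank of $T$ in a pair of conditionally i.i.d. variables, so the data form a judgement post-stratified sample (MacEachern et al., 2004).

Regression under a total variation constraint goes back at least to Mammen and van de Geer (1997). The closest method to ours is that of Li and Yang (2026). For a family of related monotone binary regressions, they correct a pooled isotonic fit by a function of variation $V$ tuned on held-out data. They obtain terms $1/n$ and $(V/n)^{2/3}$ without logarithm, and distinguish variation from uniform distance. Their pilot is built from the responses of other regressions, and their loss is weighted by the design. Here the pilot is built from the design itself, there is a covariate of unknown regularity, and in (7) the loss is weighted by an unobserved law. Bhattacharyya et al. (2025) use the related idea of advice that is close in $\ell_1$.

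Inequality (2) is a basic tool in domain adaptation (Ben-David et al., 2010); see Zamolodtchikov (2026) for minimax results under covariate shift. In our problem the target measure is determined by the regression function. Errors that do not vanish with $n$ also occur under contamination, where Liu and Gao (2019) balance the height of a smooth bump against its mass, as we do.

The criterion of Section 3.4 is in the spirit of Goldenshluger and Lepski (2011). Lemma 7.1 uses the offset argument of Liang et al. (2015), and Lemma 7.5 uses a margin argument as in Bartlett (1998).

### 6.2. Limitations and perspectives

The estimator $\widehat F$ uses $r$, $h_0$ and $h_1$, and is obtained from $O(\log^2n)$ convex programs. The estimator $\widetilde F$ also uses $L$, and we do not know how to compute it efficiently. The constant of Theorem 5.3 is reached by an estimator which uses $\rho$. Its analogue with covariates remains open.

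## 7. Proofs

### 7.1. Tools

We denote covering numbers by $\mathcal N$. On $\mathbb R^N$ we write $\langle u,v\rangle_N=N^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_N$.

**(T1)** For every probability $P$ on $\mathbb R$, the non-decreasing functions with values in $[0,1]$ satisfy $\log\mathcal N(\epsilon,\cdot,L^2(P))\le C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By the Jordan decomposition, the class $\{u:u(0)=0,\ V(u)\le v\}$ has entropy at most $Cv/\epsilon$.

**(T2)** Let $\xi_1,\dots,\xi_N$ be independent, centered and bounded by $1$. If $U\subset\mathbb R^N$ contains $0$ and lies in the ball of radius $\sigma$, then
$$\Big(\mathbb E\sup_{u\in U}\langle\xi,u\rangle_N^2\Big)^{1/2}\le\frac C{\sqrt N}\int_0^{\sigma}\sqrt{1+\log\mathcal N(\epsilon,U,\|\cdot\|_N)}\,d\epsilon$$
(same reference, Corollary 2.2.5, with Hoeffding's inequality).

**(T3)** Let $e_1,\dots,e_N$ be independent random signs, $\phi$ an $A$-Lipschitz function, and $b$ a bounded function on a bounded set $U\subset\mathbb R^N$. Then (Meir and Zhang, 2003)
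$$\mathbb E\sup_{u\in U}\Big\{b(u)+\sum_ie_i\phi(u_i)\Big\}\le\mathbb E\sup_{u\in U}\Big\{b(u)+A\sum_ie_iu_i\Big\}.$$

**(T4)** Consider laws indexed by $\omega\in\{0,1\}^k$, with Kullback divergence at most $1/2$ between any two neighbours. Then every estimator of $\omega$ has maximal expected Hamming loss at least $k/4$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).

### 7.2. Proof of Theorem 4.1

Let $\mathbb E_1$ denote expectation given the first part of the sample.

**Lemma 7.1.** *For each model $\mathcal F=\mathcal F^{(\ell)}_{m,j}$ with $D_{m,j}\le N$,*
$$\mathbb E_1\|\widehat F^{(\ell)}_{m,j}-F\|_\mu^2\le C\Big\{\inf_{f\in\mathcal F}\|f-F\|_\mu^2+\sigma^2\Big\},\qquad\sigma^2=D_{m,j}/N .$$

*Proof. Step 1: entropy.* We show that $\mathcal F\subset\mathcal L+\mathcal F^0$, where $\mathcal L$ is a linear space of dimension at most $CD_{m,j}$ and, for every probability $P$,
$$\log\mathcal N(\epsilon,\mathcal F^0,L^2(P))\le CD_{m,j}(1+\sigma/\epsilon).\tag{8}$$

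For $\ell=2$, take $\mathcal L=\mathcal T_{m,j}$ and $\mathcal F^0=\{0\}$.

For $\ell=1$, let $v=2^{3j/2}\sqrt{D_m/N}$. Let $\mathcal L$ be the span of the $p_{Q,k}$. Let $\mathcal F^0$ consist of the functions $\widehat G_m+s$ with $V_m(s)\le v$ and all $s_{Q,k}(0)=0$.

The $KD_m$ integers $n_{Q,k}=\lceil V(s_{Q,k})/v\rceil$ have sum at most $(K+1)D_m$. There are thus at most $2^{(2K+1)D_m}$ possible vectors $(n_{Q,k})$. Given this vector, (T1) lets us approximate each $s_{Q,k}$ within $\epsilon K^{-3/2}$ in $L^2(P(\cdot\mid x\in Q))$, using a net of log-cardinality at most $Cvn_{Q,k}/\epsilon$. Since $|p_Q|\le K$, the resulting error on $s$ is at most $\epsilon$ in $L^2(P)$. The entropy is therefore at most $CD_m(1+v/\epsilon)$. As $D_mv=D_{m,j}\sigma$, this proves (8).

*Step 2: an offset bound.* Fix $f^*\in\mathcal F$ and let $\mathcal G=\mathcal F-f^*$. For fixed design points, $\xi$ as in (T2) and any constant $A>0$, we claim that
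$$\mathbb E\sup_{g\in\mathcal G}\big\{A\langle\xi,g\rangle_N-\|g\|_N^2\big\}\le C_A\sigma^2.\tag{9}$$

Let $\pi$ be the orthogonal projection of $\mathbb R^N$ onto the restriction of $\mathcal L$ to the design points. The expression in braces is the sum of its values at $\pi g$ and at $u=g-\pi g$. The first value is at most $A^2\|\pi\xi\|_N^2/4$, whose mean is at most $A^2\dim\mathcal L/(4N)$.

The vectors $u$ form a convex set containing $0$, with entropy bounded as in (8). Let $Z$ be the supremum of $\langle\xi,u\rangle_N$ over those with $\|u\|_N\le\sigma$. By (T2), $\mathbb EZ^2\le C\sigma^4$. By convexity, $\langle\xi,u\rangle_N\le Z\max(1,\|u\|_N/\sigma)$ for every $u$. The second value is thus at most $AZ+A^2Z^2/(4\sigma^2)$, and (9) follows.

*Step 3: conclusion.* Use the design points of $I_2$ and $\xi_i=\delta_i-F(X_i,T_i)$. These variables are centered given the design, by conditional independence. Let $\hat f$ be the minimizer before truncation and $\hat g=\hat f-f^*$. Then
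$$\|\hat f-F\|_N^2\le\|f^*-F\|_N^2+2\langle\xi,\hat g\rangle_N+1/n .$$
Combined with $\|\hat g\|_N^2\le2\|\hat f-F\|_N^2+2\|f^*-F\|_N^2$, this gives
$$\|\hat g\|_N^2\le8\|f^*-F\|_N^2+\big\{8\langle\xi,\hat g\rangle_N-\|\hat g\|_N^2\big\}+4/n .$$
By (9), $\mathbb E_1\|\hat g\|_N^2\le8\|f^*-F\|_\mu^2+C\sigma^2$.

Let $P_N$ and $P_N'$ be the empirical measures of the design and of an independent copy. Write $P_N'-2P_N=\frac32(P_N'-P_N)-\frac12(P_N'+P_N)$. Symmetrization yields
$$\mathbb E_1\sup_{g\in\mathcal G}\big\{\|g\|_\mu^2-2\|g\|_N^2\big\}\le\mathbb E_1\sup_{g\in\mathcal G}\big\{3\langle e,g^2\rangle_N-\|g\|_N^2\big\}.$$
Since $|g|\le4B$, (T3) and (9) with $A=24B$ bound the right side by $C\sigma^2$. Hence $\mathbb E_1\|\hat g\|_\mu^2\le16\|f^*-F\|_\mu^2+C\sigma^2$. Truncation does not increase the loss, and the lemma follows. $\square$

**Lemma 7.2.** *Almost surely, for all $\ell,m,j$,*
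$$\mathbb E_1\|\widehat F-F\|_\mu^2\le C\Big\{\inf_{f\in\mathcal F^{(\ell)}_{m,j}}\|f-F\|_\mu^2+D_{m,j}/N\Big\}.$$

*Proof.* The loss is at most $1$, so the claim is trivial if $D_{m,j}>N$. Condition on $I_1$ and $I_2$. For a candidate $f$, let $D(f)$ be its index $D_{m,j}$, and set
$$R(f)=\|f-F\|_\mu^2,\qquad \widehat R(f)=\gamma_3(f)-\gamma_3(F).$$
The variable $z=(\delta-f)^2-(\delta-F)^2$ satisfies $|z|\le1$, $\mathbb Ez=R(f)$ and $\mathbb Ez^2\le4R(f)$. From $e^{-u}\le1-u+u^2$ on $[-1,1]$, we get $\mathbb Ee^{-z/8}\le e^{-R(f)/16}$. Therefore
$$S=\max_f\big\{R(f)/2-\widehat R(f)-D(f)/N\big\}\quad\text{satisfies}\quad\mathbb Ee^{NS/8}\le2\sum_{m,j}e^{-D_{m,j}/8}\le C,$$
so $\mathbb ES\le C/N$. By the selection rule, $R(\widehat F)/2\le S+\widehat R(f)+D(f)/N$ for every candidate $f$. Take expectations and apply Lemma 7.1. $\square$

With $\ell=2$, this proves (5). For (4), we need a good correction of the pilot. Let $\bar\varrho=N^{-1}\sum_{i\in I_1}\varrho(X_i)$.

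**Lemma 7.3.** *The function $s^*(x,t)=\sum_{i\in I_1}w_i(x)(F-G)(X_i,t)$ belongs to $\mathcal S_m$. It satisfies $\|s^*\|_\infty\le B$, $V_m(s^*)\le B\bar\varrho$ and*
$$\mathbb E\|\widehat G_m+s^*-F\|_\mu^2\le C\big\{\|F-\Pi_mF\|^2_{\mu+\mu_m}+D_m/N\big\}.$$

*Proof.* Since $p_1=1$, a regular cube contains at most $2h_1N/D_m$ points $X_i$. On such a cube, $|\Psi_Q^{-1}p_Q(X_i)|\le2K/h_0$. It follows that
$$|w_i(x)|\le\frac{2K^2D_m}{h_0N}\mathbf 1_{\{X_i\in Q(x)\}},\qquad\sum_i|w_i(x)|\le B,\qquad V_m(s^*)\le\frac{2K^{3/2}}{h_0}\bar\varrho .\tag{10}$$
This gives the first two bounds, because $h_1\ge1$.

The eigenvalues of $\mathbb E\Psi_Q$ lie in $[h_0,h_1]$. The squared Frobenius norm of $\Psi_Q-\mathbb E\Psi_Q$ has mean at most $K^4h_1D_m/N$. So $Q$ fails to be regular with probability at most $CD_m/N$. In that case $\widehat G_m+s^*=0$ on $Q$, and the error is at most $1$.

On a regular cube, the weights reproduce polynomials. With $b=F-\Pi_mF$, we thus have
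$$(\widehat G_m+s^*-F)(x,t)=\sum_iw_i(x)\big(\mathbf 1_{\{T_i\le t\}}-G(X_i,t)\big)+\sum_iw_i(x)b(X_i,t)-b(x,t).$$
Given the $X_i$, the first sum is centered, with variance at most $\sum_iw_i^2(x)\le CD_m/N$. By (10), the square of the second sum is at most $B\sum_i|w_i(x)|b^2(X_i,t)$. Its mean is at most $CD_m\int_{Q(x)}b^2(x',t)\,dx'$. Integration with respect to $\mu$ concludes the proof. $\square$

Given $I_1$, take the smallest $j\ge0$ such that $2^{3j/2}\sqrt{D_m/N}\ge B\bar\varrho$. Then $\widehat G_m+s^*\in\mathcal F^{(1)}_{m,j}$, and
$$D_{m,j}/N\le D_m/N+2(B\bar\varrho D_m/N)^{2/3}.$$
Lemmas 7.2 and 7.3, together with $\mathbb E\bar\varrho^{\,2/3}\le\operatorname{dist}^{2/3}$, give (4). $\square$

### 7.3. Proof of Theorem 4.2

Write $\Sigma=\Sigma(\beta,L)$. For $F'\in\Sigma$, write $\Delta=F'-F$ and $\mathcal W=\mathcal W(F,F')$. By (A₁), $h_0\mathcal W\le\|\Delta\|_\nu^2\le h_1\mathcal W$.

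**Lemma 7.4.** *For every $F'\in\Sigma$, $\|\Delta\|_\infty\le C\,\mathcal W^{1/(3+a)}$.*

*Proof.* Fix $(x,t)$, omit $x$ from the notation, and suppose that $F'(t)>F(t)$. If $F(t)<F(y)<F'(t)$, then $y>t$, so $\Delta(y)\ge F'(t)-F(y)$. Since $F(y)$ is uniform under $F(dy)$,
$$\int\Delta^2(y)\,F(dy)\ge\int_{F(t)}^{F'(t)}(F'(t)-u)^2\,du=|\Delta(t)|^3/3 .$$
The case $F'(t)<F(t)$ is symmetric. Thus $\int_{\mathcal X}|\Delta(x,t)|^3dx\le3\mathcal W$ for every $t$. This proves the lemma if $d=0$.

For $d\ge1$, Bessel's and Jensen's inequalities give
$$|\Pi_m\Delta(x,t)|\le K\Big(D_m\int_{Q(x)}\Delta^2(x',t)\,dx'\Big)^{1/2}\le K(3D_m\mathcal W)^{1/3}.$$
Hence $\|\Delta\|_\infty\le2L2^{-m\beta}+K(3D_m\mathcal W)^{1/3}$. Take the smallest $m$ with $2^{-m\beta}\le\mathcal W^{1/(3+a)}$, for which $D_m\le2^d\mathcal W^{-a/(3+a)}$. If $\mathcal W=0$, let $m\to\infty$. $\square$

Let $\mu_N$ be the empirical law of $(X_i,T_i)_{i\in I_4}$. For $0<\lambda\le1$, set
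$$Z_\lambda=\sup_{F'\in\Sigma}\big\{\mu(|\Delta|>3\lambda)-3\mu_N(|\Delta|\ge\lambda)\big\}\in[0,1].$$
By lower semicontinuity, this supremum can be taken over a countable dense subset of $\Sigma$.

**Lemma 7.5.** $(\mathbb EZ_\lambda^2)^{1/2}\le C\lambda^{-1-a}(\log n)/n$.

*Proof.* We first cover $\Sigma$ in the uniform norm on an arbitrary set of $2N$ points. Choose $m$ such that $\|F'-\Pi_mF'\|_\infty\le\lambda/2$ on $\Sigma$ and $D_m\le C\lambda^{-a}$.

Split $p_{Q,k}$ into its positive and negative parts. This writes each coefficient of $\Pi_mF'$ as a difference of two non-decreasing functions with values in $[0,1]$. Round these functions down to multiples of $1/J$, where $J=\lceil2K^{3/2}/\lambda\rceil$. This changes $\Pi_mF'$ by at most $\lambda/2$.

Each rounded function has at most $(2N+1)^J$ possible restrictions to the $2N$ points. So the functions $\Delta$ admit a uniform $\lambda$-net on these points, of log-cardinality at most
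$$H_\lambda=2KD_mJ\log(2N+1)\le C\lambda^{-1-a}\log n .$$

Introduce an independent copy of the design, with empirical law $\mu_N'$, and take such a net on the pooled sample. To a net element $g$, associate the set $A=\{|g|>2\lambda\}$. If $g$ approximates $\Delta$, then on the pooled sample
$$\{|\Delta|>3\lambda\}\subset A\subset\{|\Delta|\ge\lambda\}.$$
By Jensen's inequality,
$$\mathbb Ee^{NZ_\lambda/2}\le\mathbb E\sum_A\exp\Big\{\frac N2\big(\mu_N'(A)-3\mu_N(A)\big)\Big\}.$$

Exchange each point with its copy independently with probability $1/2$. This preserves the joint law and the net. For a fixed $A$, each pair contributes to the conditional mean a factor equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. All three are at most $1$. Hence $\mathbb Ee^{NZ_\lambda/2}\le e^{H_\lambda}$. Thus $\mathbb P[Z_\lambda>2(H_\lambda+u)/N]\le e^{-u}$ for $u>0$, and the lemma follows. $\square$

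**Control of $\Gamma$ at the true function.** For all $F'\in\Sigma$,
$$\|\Delta\|_\mu^2=18\int_0^{\|\Delta\|_\infty}\lambda\,\mu(|\Delta|>3\lambda)\,d\lambda\le27\|\Delta\|_{I_4}^2+18\int_0^{\|\Delta\|_\infty}\lambda Z_\lambda\,d\lambda .\tag{11}$$
We claim that the last term is at most $h_0\mathcal W/4+U$, where $U$ does not depend on $F'$ and $\mathbb EU\le Cn^{-2/(2+a)}$.

- If $d\ge1$, take $U=18\int_0^1\lambda Z_\lambda\,d\lambda$. Choose $\theta$ with $2/(2+a)<\theta<\min\{1,2/(1+a)\}$. Since $Z_\lambda\le1$ and $\min(1,u)\le u^\theta$, Lemma 7.5 gives
$$\mathbb EU\le C\Big(\frac{\log n}n\Big)^\theta\int_0^1\lambda^{1-\theta(1+a)}d\lambda\le Cn^{-2/(2+a)}.$$
- If $d=0$, let $S^2=\int_0^1\lambda^2Z_\lambda^2\,d\lambda$. By the Cauchy–Schwarz inequality, Lemma 7.4 and Young's inequality, the term is at most $C\mathcal W^{1/6}S\le h_0\mathcal W/4+CS^{6/5}$. Lemma 7.5 gives $\mathbb ES^{6/5}\le C(\log n/n)^{6/5}\le C/n$.

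Next, (2), Lemma 7.4 and Young's inequality yield
$$h_0\mathcal W\le\|\Delta\|_\mu^2+C\operatorname{dist}\cdot\mathcal W^{\frac2{3+a}}\le\|\Delta\|_\mu^2+\frac{h_0}4\mathcal W+C\operatorname{dist}^{\frac{3+a}{1+a}}.$$
Together with (11), this gives
$$\frac{h_0}2\mathcal W\le27\|\Delta\|_{I_4}^2+U+C\operatorname{dist}^{\frac{3+a}{1+a}}\qquad\text{for all }F'\in\Sigma .$$
Since $\kappa=54/h_0$, we conclude that
$$\mathbb E\,\Gamma(F,\beta)\le C\Big\{n^{-\frac2{2+a}}+\operatorname{dist}^{\frac{3+a}{1+a}}\Big\}.\tag{12}$$

**Conclusion.** The classes are nested, so either $\widetilde F\in\Sigma(\beta,L)$ or $F\in\Sigma(\widetilde\beta,L)$. In both cases, the symmetry of $\mathcal W$ gives
$$\begin{aligned}\mathcal W(F,\widetilde F)&\le\kappa\|F-\widetilde F\|_{I_4}^2+\Gamma(F,\beta)+\Gamma(\widetilde F,\widetilde\beta)\\&\le\operatorname{crit}(F,\beta)+\operatorname{crit}(\widetilde F,\widetilde\beta)\ \le\ 2\operatorname{crit}(F,\beta)+1/n .\end{aligned}$$
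As $\widehat F$ is independent of $I_4$, we have $\mathbb E\|F-\widehat F\|_{I_4}^2=\mathbb E\|F-\widehat F\|_\mu^2$. The theorem now follows from (12). $\square$

### 7.4. Upper bounds in Theorems 5.1 and 5.2

Let $\epsilon=\max\{n^{-1/(2+a)},(\rho/n)^{1/(3+a)}\}\le1$. For $d\ge1$, take the smallest $m$ with $2^{-m\beta}\le\epsilon$. Then $D_m\le2^d\epsilon^{-a}$, so that
$$D_m/n\le2^d\epsilon^2,\qquad\rho D_m/n\le2^d\epsilon^3 .$$
On $\Sigma(\beta,L)$, the bias term in (4) is at most $2L^2\epsilon^2$. For $d=0$ the bias vanishes and the same two inequalities hold. This proves the upper bound in (6). Theorem 4.2 then gives the one in (7).

On the Besov ball, we use the approximation bound
$$\inf_{s\in\mathcal T_{m,j}}\|F-s\|\le C(2^{-m\beta_1}+2^{-j\beta_2})$$
(see Plancade, 2013, Corollary 5.1, and the references given there). Letting $j\to\infty$ gives $\|F-\Pi_mF\|\le C2^{-m\beta_1}$. Under (A₂), both $\mu$ and $\mu_m$ have densities between $h_0$ and $h_1$. The previous computation therefore applies with $\beta=\beta_1$.

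Moreover, the orthogonal projection of $F$ on $\mathcal T_{m,j}$ is bounded by $(r+1)^2\le2B$, so it lies in $\mathcal F^{(2)}_{m,j}$. Let
$$\epsilon_*=n^{-1/(2+1/\beta_1+1/\beta_2)},\qquad\text{so that}\qquad\epsilon_*^2=n^{-\bar\beta/(\bar\beta+1)}.$$
Take the smallest $m$ and $j$ with $2^{-m\beta_1}\le\epsilon_*$ and $2^{-j\beta_2}\le\epsilon_*$. Then (5) bounds the risk by $C\epsilon_*^2$. The smaller of the two bounds gives the upper bound of Theorem 5.2. $\square$

### 7.5. Lower bounds and proof of Proposition 5.4

Here $X$ is uniform, $F_0(x,t)=\min(t,1)$, and $\|\cdot\|$ is the norm of $L^2(\mathcal X\times[0,1])$. For Theorem 5.2, read $d=1$ and $\beta=\beta_1$.

#### 7.5.1. Construction of the hypotheses

Let $\varphi$ and $\psi$ be non-zero $C^\infty$ functions with compact supports in $(0,1)^d$ and $(0,1)$. We require $|\varphi|,|\psi|,|\psi'|\le1$ and $\int\varphi=0$. If $d=0$, take $\varphi=1$ instead. For integers $M,J\ge1$, $\eta>0$ and $\omega\in\{0,1\}^{M^dJ}$, let
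$$F_\omega(x,t)=F_0(x,t)+\eta\sum_{k\in\{0,\dots,M-1\}^d}\ \sum_{l=0}^{J-1}\omega_{k,l}\,\varphi(Mx-k)\,\psi\big(2J(t-\tfrac14)-l\big).$$
Assume that, for a small enough constant $c_0\le1/8$,
$$\eta J\le c_0,\qquad\eta M^\beta\le c_0,\qquad n\eta^2\le c_0M^dJ .\tag{13}$$

On $[0,1]$ we have $|\partial_tF_\omega-1|\le2\eta J\le1/4$, so $F_\omega$ is a conditional c.d.f. Taylor's formula and the bound $\|\Pi_ms\|_\infty\le K\|s\|_\infty$ give
$$\|F_\omega-\Pi_mF_\omega\|_\infty\le C\eta\min\{1,(M2^{-m})^{r+1}\}\le C\eta M^\beta2^{-m\beta}.\tag{14}$$
Thus $F_\omega\in\Sigma(\beta,L)$.

In the Besov case we also require $\eta J^{\beta_2}\le c_0$. Bounding finite differences by derivatives in the same way gives
$$\Omega_1(F_\omega-F_0,h)\le C\eta(Mh)^{\beta_1},\qquad\Omega_2(F_\omega-F_0,h)\le C\eta(Jh)^{\beta_2}.$$
The Besov norm of $F_0$ is at most $1+3^{-1/2}<2$. Hence $F_\omega\in\mathcal B^{\beta_1,\beta_2}_{2,\infty}(L)$.

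We use two designs.

- **(a)** $J=1$ and $G=F_\omega$. Then $\mu=\nu$ and $\operatorname{dist}=0$.
- **(b)** $G=F_0$. Then $|d\nu/d\mu-1|\le2\eta J$, so $\operatorname{dist}\le2\eta J$.

In both designs, $\mu$ and $\nu$ have densities in $[3/4,5/4]$ on $\mathcal X\times[0,1]$. The three losses are thus equivalent, and (A₂) holds when $d=1$.

For neighbouring $\omega$, the densities of $(X,T,\delta)$ differ only above a box of volume $1/(2M^dJ)$. On this box $F_\omega\in[1/8,7/8]$, so both densities exceed $1/16$, and they differ by at most $C\eta$. The Kullback divergence between the two samples is therefore at most $Cn\eta^2/(M^dJ)\le1/2$.

The bumps have disjoint supports and squared norm $c\eta^2/(M^dJ)$. Applying (T4) to the $F_\omega$ nearest to a given estimator, we get
$$\inf_{F_n}\max_\omega\mathbb E\|F_n-F_\omega\|^2\ge c\eta^2 .\tag{15}$$

#### 7.5.2. The terms which depend on $n$

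Let $c_1$ be a small enough constant. For $0<\epsilon\le1$, we always take $\eta=c_1\epsilon$ and $M=\lceil\epsilon^{-1/\beta}\rceil$.

First let $\epsilon=\epsilon_0=n^{-1/(2+a)}$, with design (a). Then (13) holds, and (15) gives the lower bound $c\epsilon_0^2$ for every $\rho$.

Next let $\epsilon=(\rho/n)^{1/(3+a)}$. In the Besov case, take the minimum of this value and $\epsilon_*$. If $\epsilon\le\epsilon_0$, there is nothing more to prove. Otherwise use design (b) with
$$J=\lceil n\epsilon^{2+a}\rceil\le2n\epsilon^{2+a}.$$
Then $n\eta^2\le c_1^2M^dJ$ and $\eta J\le2c_1n\epsilon^{3+a}\le2c_1\rho$. So (13) holds and $|d\nu/d\mu-1|\le\rho$. In the Besov case, $\epsilon\le\epsilon_*$ also gives
$$\eta J^{\beta_2}\le c_1\big(2n\epsilon^{2+a+1/\beta_2}\big)^{\beta_2}\le2^{\beta_2}c_1\le c_0 .$$
By (15), the risk is at least $c\epsilon^2$. This completes the proofs of (6), Theorem 5.2 and Proposition 5.4(i). It also gives the first two terms of (7).

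For Proposition 5.4(ii) with $\rho>0$, use design (b) with $\epsilon=\min\{\rho,n^{-1/(3+a)}\}$ and $J=\lceil1/\epsilon\rceil$. Then (13) holds and $\|F_\omega-G\|_\infty\le\rho$, so (15) gives the bound. For $d\ge1$, the condition $\int\varphi=0$ makes $Y$ marginally uniform, like $T$.

#### 7.5.3. The term which does not depend on $n$

Let $\rho>0$, $q=\frac12(\rho/3)^{1/(1+a)}$ and $h=q^{1/\beta}$. Define
$$F_1(x,t)=F_0(x,t)+c_1q\,\varphi(x/h)\,\psi\big((t-\tfrac14)/q\big).$$
Its density in $t$ is at least $1/2$ on $[0,1]$, and $F_1\in\Sigma(\beta,L)$ by the argument of (14).

If $X\in[0,h)^d$, let $T$ be uniform on $[0,1]\setminus(\frac14,\frac14+q)$. Otherwise let $T$ be uniform on $[0,1]$. Under both $F_0$ and $F_1$,
$$\operatorname{dist}\le3qh^d=3q^{1+a}\le\rho .$$

The two functions coincide $\mu$-almost everywhere, so the observations have the same law under both. In both cases $\|\cdot\|_\nu^2\ge\|\cdot\|^2/2$. Every estimator therefore has maximal risk at least
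$$\|F_1-F_0\|^2/8=cq^{3+a}\ge c'\rho^{(3+a)/(1+a)}.$$
This completes the proof of (7).

For Proposition 5.4(iii), take $G=F_0$, and compare $F_0$ with $F_0+c_1q\varphi(x/h)\psi(t)$. Both functions lie in $\Sigma(\beta,L)$ and give $\operatorname{dist}\le q^{1+a}\le\rho$. They give the same law to $(X,T)$, and their squared distance is $cq^{2+a}$. The same two-point argument applies. $\square$

### 7.6. Proof of Theorem 5.3

#### 7.6.1. Lower bound

Let $q=\rho/2$ and $0<\tau<1$, and let $T$ be uniform on $[2,3]$. For $\theta\in[0,1]$, let $Y$ be uniform on $[\theta,\theta+\tau]$ with probability $q$, and uniform on $[2,3]$ otherwise. Then $\operatorname{dist}=\rho$, and the law of the observations does not depend on $\theta$.

For any function $F_n$, the loss averaged over $\theta$ is at least
$$q\int_0^1\!\!\int_0^1\big(F_n(\theta+\tau u)-qu\big)^2d\theta\,du\ \ge\ q\int_\tau^1\!\!\int_0^1\big(F_n(t)-qu\big)^2du\,dt\ \ge\ (1-\tau)\frac{q^3}{12}.$$
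Take expectations and let $\tau\to0$.

#### 7.6.2. Upper bound

Write $\rho=\rho_n$. By (6), the maximal regression risk $R$ of $\widehat F$ is $o(\rho^3)$. Fix $0<\eta<1/2$, and let $J=\lceil1/(\eta\rho)\rceil$ and $g=3/J\le3\eta\rho$. In this proof, $C$ does not depend on $\eta$.

**The estimator.** For $n$ large, sort the times of $I_4$ and divide them into $J$ consecutive groups, with sizes between $N/(2J)$ and $2N/J$. For $1\le j<J$, let $t_j$ be the largest time in group $j$. Set $t_0=0$ and $t_J=\infty$, and call $(t_{j-1},t_j]$ block $j$.

Let $\hat z_j$ be the mean of $\widehat F(T_i)$ over group $j$, with $\hat z_0=0$ and $\hat z_{J+1}=1$. Let $\hat\chi$ be the step function equal to $(\hat z_{j-1}+\hat z_{j+1})/2$ on block $j$. The estimator $\bar F$ is $\widehat F$ truncated to $[\hat\chi-2g,\hat\chi+2g]$. Its values lie in $[0,1]$.

Define $z_j$ and $\chi$ in the same way from the values $F(T_i)$. Let $F^\circ$ be $\widehat F$ truncated to $[\chi-2g,\chi+2g]$.

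**Masses of the blocks.** Let $\mathcal E$ be the event that the empirical c.d.f. of the times in $I_4$ is uniformly within $1/(2J)$ of $G$. By the inequality of Massart (1990), and since $J=o(n^{2/7})$,
$$\mathbb P[\mathcal E^c]\le2e^{-N/(2J^2)}=o(\rho^3).$$

From now on we work on $\mathcal E$. The open interval $(t_{j-1},t_j)$ contains only times of group $j$, so its $\mu$-mass is at most $g$. Let $q_j=F(t_j)-F(t_{j-1})$, with $q_0=q_{J+1}=0$, and let $v_j=(q_j-g)_+$. Since $F$ is continuous, (2) gives
$$\sum_jv_j\le\rho/2 .$$

**The random part.** We have $|\bar F-F^\circ|\le|\hat\chi-\chi|$. Hence
$$\|\bar F-F^\circ\|_\nu^2\le\max_jq_j\sum_j(\hat z_j-z_j)^2\le\Big(\frac\rho2+g\Big)2J\,\|\widehat F-F\|_{I_4}^2\le\frac C\eta\|\widehat F-F\|_{I_4}^2 .\tag{16}$$

**The main part.** Note that $F(t_{j-1})\le z_j\le F(t_j)$. On block $j$, the value of $\chi$ therefore differs from the midpoint of $[F(t_{j-1}),F(t_j)]$ by at most $\max(q_{j-1},q_{j+1})/2$.

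Let $H$ be the union of the blocks with $q_j>2g$ and of their neighbours. Such a block, together with those of its neighbours which have mass at most $2g$, has mass at most $6v_j$. So $\nu(H)\le3\rho$.

Outside $H$ we have $|\chi-F|\le2g$, hence $|F^\circ-F|\le\min(|\widehat F-F|,4g)$. By (2),
$$\int_{H^c}(F^\circ-F)^2d\nu\le\|\widehat F-F\|_\mu^2+8\rho g^2 .$$

On $H$ we have $|F^\circ-F|\le|\chi-F|+2g$. Since $F(Y)$ is uniform,
$$\int_H(\chi-F)^2d\nu\le\sum_{j:\ \text{block }j\subset H}q_j\Big(\frac{q_j^2}{12}+\frac{q_{j-1}^2+q_{j+1}^2}4\Big).$$
For all $j,k$,
$$q_jq_k^2-v_jv_k^2=q_j(q_k^2-v_k^2)+(q_j-v_j)v_k^2\le q_j\,g(\rho+g)+gv_k^2 .$$
Replacing every $q$ by the corresponding $v$ in the sum thus costs at most $C\eta\rho^3$. After this replacement, the sum is at most
$$\frac1{12}\Big(\sum_jv_j^3+3\sum_{j\ne k}v_jv_k^2\Big)\le\frac1{12}\Big(\sum_jv_j\Big)^3\le\frac{\rho^3}{96}.$$
Finally, $2g\sqrt{\nu(H)}\le C\eta\rho^{3/2}$. Altogether, on $\mathcal E$,
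$$\|F^\circ-F\|_\nu^2\le\rho^3/96+C\eta\rho^3+\|\widehat F-F\|_\mu^2 .\tag{17}$$

By (16), (17) and Minkowski's inequality, uniformly over the class,
$$\big(\mathbb E\|\bar F-F\|_\nu^2\big)^{1/2}\le\big(\rho^3/96+C\eta\rho^3+R\big)^{1/2}+(CR/\eta)^{1/2}+\mathbb P[\mathcal E^c]^{1/2}.$$
Hence $\limsup_nR_n^\nu(\rho_n)/\rho_n^3\le1/96+C\eta$. Letting $\eta\to0$ ends the proof. $\square$
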